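\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib,fullpage}
\newtheorem{mydef}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}

\title{Private Wagering at No Risk to the Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a differentially private wagering mechanism can be run without risking its operator's money. Exact budget balance is known to leave a bettor's payment nearly independent of her report, and the existing private mechanism, which balances its budget in expectation, can lose as much as all of the wagers combined. We begin by designing $\eps$-jointly private mechanisms that have the expected payments of a weighted score wagering mechanism, at any fraction $\alpha<1$ of the full stakes, and whose worst-case loss does not grow with the number of bettors. We then determine what noise this requires. A scheme of randomized scores can be approximated arbitrarily well with bounded loss if and only if its Laplace transforms are within a factor $e^\eps$ of one another; otherwise the loss is at least linear. The optimal variance of a payment is $\Theta(\alpha^2/\eps)$ for $\alpha\ge\eps$ and falls exponentially in $\eps/\alpha$ as the stakes shrink. We also find the exact limit on the stakes when wagers are private. Finally, we give a truthful, individually rational, private mechanism that \emph{never} loses money and attains the same stakes and variance unless the bettors are nearly unanimous. No mechanism based on the billboard lemma can do this.
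\end{abstract}

\section{Introduction}

Wagering mechanisms let an organization collect forecasts for free. Each participant reports a probability and puts up some money, and once the outcome is known the money moves from worse forecasters to better ones. In the weighted score wagering mechanisms of \citet{LLW08}, honest reporting is optimal and the operator pays out exactly what was paid in. A firm can therefore poll any number of employees without setting aside a budget.

Employees may not want their colleagues to learn what they predicted. With this in mind, \citet{CPV16} introduced wagering mechanisms that satisfy joint differential privacy. They observed that if profits sum to zero, a bettor's profit can be computed from everyone else's, so it must be differentially private in her own report. They therefore asked for budget balance only in expectation. This gives up the guarantee that made wagering attractive. With $n$ unit wagers, their operator is typically off by order $\sqrt n$ and can lose as much as $n$. The same paper insists on bounded loss for dynamic market makers, but the loss of a private \emph{wagering} operator does not appear to have been studied.

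An operator who objects to deficits need not object to surpluses, and a secret surplus can hide something. We ask how much. Can the operator's loss be bounded, or even zero, and what must the bettors give up in return?

We begin with a mechanism in which each score is replaced by a random \emph{ticket} and the operator adds a fixed subsidy to the pot while removing a secret random amount. In a large enough pool, expected profits are exactly those of a weighted score wagering mechanism multiplied by any chosen $\alpha<1$, where \citeauthor{CPV16} have $\alpha=1-e^{-\eps}$. With unit wagers the operator never loses more than $\alpha/(e^\eps-1)$. At their value of $\alpha$, this is less than one wager.

We next show that this construction gives every payment distribution of this form that can be had. Tickets $Y(s)$, indexed by the score $s$, are compatible with bounded loss exactly when
\[
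\E e^{-\theta Y(s)}\le e^\eps\,\E e^{-\theta Y(t)}\qquad\text{for all scores $s,t$ and all $\theta\ge0$.}
\]
In economic terms, being right can be worth at most $\eps/\theta$ to a bettor with constant absolute risk aversion $\theta$. When the condition fails, the loss is $\Omega(n)$. So noise in individual payments cannot vanish as it does in the earlier mechanism, but it can be very small. For $\eps=1$ and $\alpha=0.1$, in a large pool, an operator who risks about $1.1$ wagers can pay all but roughly one bettor in $14{,}000$ essentially her expected profit. The same lower bound addresses a question that \citeauthor{CPV16} left open. If wagers in $[L,U]$ must also be hidden, bounded loss is possible for $\alpha<L/U$ and impossible for $\alpha>L/U$.

We then remove the subsidy. The difficulty is that bettors who all agree will not pay the operator anything, so there is no surplus to hide behind, while pure differential privacy forbids the mechanism to switch abruptly between cases. We get around this with a rare decoy outcome in which the surplus goes to a random bettor. The others cannot tell whether missing money went to her or to the operator.

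Little previous work concerns the operator's risk. \citet{FW18} bound the expected loss of a private dynamic market by charging transaction fees. Closest to us are \citet{CLW19}, who design randomized wagering mechanisms without privacy and record that the mechanism of \citeauthor{CPV16} can run a deficit. Our jackpots are their lotteries with the added possibility that nobody wins, and our tickets resemble their surrogate scores. The idea of collecting revenue from disagreement is due to \citet{CDPV14}. \citet{KMRR15} prove that hard feasibility constraints obstruct joint privacy in exchange markets, and \citet{ABSSU24} separate joint privacy from billboards in multitask learning. Nonnegative noise alone cannot give pure privacy \citep{CHM21}. \citet{GKM23} overcome this in the shuffle model by occasionally discarding an input, a device that we borrow. Lastly, moment generating functions are known to govern when added independent noise can create stochastic dominance \citep{AN09,MPST24}. Lemma~\ref{lem:mask} is a statement in that spirit for likelihood ratios.

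\section{Tools from Differential Privacy}

Each of $n$ agents supplies an input. Two input profiles $x,x'$ are \emph{$i$-neighbors} if they agree outside coordinate $i$.

\begin{mydef}[\citealp{DMNS06,KPRU14}]
A random output $Z(x)$ is \emph{$(\eps,\delta)$-private} if
$\Pr[Z(x)\in S]\le e^\eps\Pr[Z(x')\in S]+\delta$
for all neighbors $x,x'$ and all events $S$. A random vector $(Z_1,\dots,Z_n)$ is \emph{$(\eps,\delta)$-jointly private} if, for every $i$, the vector $Z_{-i}$ of the other coordinates satisfies this inequality for all $i$-neighbors. We omit $\delta$ when it is zero.
\end{mydef}

We use a few standard facts. Privacy survives post-processing, and it survives mixing with probabilities that do not depend on the input. If $Z$ is $(\eps,\delta)$-private and $h$ takes values in $[0,1]$, then $\E h(Z(x))\le e^\eps\E h(Z(x'))+\delta$. When $\delta=0$ this holds for every $h\ge0$. Throughout, $\eps>0$ and $q=1-e^{-\eps}$.

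A \emph{billboard mechanism} draws an $\eps$-private message $X$ and then computes each agent's output from $X$, her own input, and independent coins. Every such mechanism is $\eps$-jointly private \citep{HHR14}. This is how \citet{CPV16} prove privacy, and it is the usual route to joint privacy.

\section{Private Wagering with Bounded Loss}\label{sec:upper}

\subsection{Standard wagering mechanisms}

Bettor $i$ submits a report $p_i\in[0,1]$ and a wager $m_i$. Wagers come from a set $\mathcal W\subseteq(0,1]$ containing $1$, and we speak of \emph{unit wagers} if $\mathcal W=\{1\}$. After the outcome $\omega\in\{0,1\}$ is observed, she receives a random profit $\Pi_i\ge-m_i$. Except in Section~\ref{sec:wagers}, the wagers and the outcome are public and privacy refers to the reports. Write
\[
s_i=1-(p_i-\omega)^2,\qquad M=\sum_j m_j,\qquad \bar s=\frac1M\sum_j m_js_j .
\]
The particular form of the Brier score $s_i$ is needed only in Section~\ref{sec:zero}. Elsewhere, any strictly proper scoring rule that takes exactly the values in $[0,1]$ under each outcome would do.

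A mechanism is \emph{truthful} if a bettor uniquely maximizes her expected profit by reporting her belief, whatever the others report. A truthful mechanism is \emph{individually rational} if this maximum is always nonnegative. A mechanism is \emph{anonymous} if permuting the inputs permutes the joint distribution of profits in the same way.

\begin{mydef}[Scale]
A mechanism has \emph{scale} $\alpha\in(0,1)$ if, for all inputs and outcomes,
$\E\Pi_i=\mu_i:=\alpha m_i(s_i-\bar s)$.
\end{mydef}

The numbers $\mu_i$ are the profits in a weighted score wagering mechanism. A mechanism of scale $\alpha$ therefore inherits every property of those mechanisms that depends only on expected profits: budget balance in expectation, truthfulness, individual rationality, normality, sybilproofness, and monotonicity \citep{LLW08,CPV16}. These hold over the wager vectors on which the mechanism is defined.

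\subsection{Adding a bound on loss}

\begin{mydef}[Worst-case loss]
A mechanism has \emph{loss at most $B$} if $\sum_i\Pi_i\le B$ with probability one for all inputs and outcomes. It is \emph{self-financed} if it has loss at most $0$.
\end{mydef}

If variance is of no concern, a lottery solves the problem. In a \emph{jackpot}, each bettor pays a publicly known stake no larger than her wager. The prize $P$ is the sum of the stakes plus $B$. Given weights $w_i(x)\ge0$ with $\sum_iw_i\le P$, bettor $i$ is the sole winner with probability $w_i/P$, and with the remaining probability nobody wins. The loss is at most $B$, and bettor $i$'s winnings have mean $w_i$ and second moment $Pw_i$.

\begin{lemma}\label{lem:jackpot}
A jackpot is $\eps$-jointly private if, between any $i$-neighbors, each $w_j$ with $j\ne i$ and the remainder $r_i=P-\sum_{j\ne i}w_j$ change by a factor of at most $e^\eps$.
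\end{lemma}
\begin{proof}
The other bettors see either that some $j\neq i$ won, which has probability $w_j/P$, or that none of them did, which has probability $r_i/P$.
\end{proof}

This already identifies the smallest achievable loss. The short proof is in the appendix.

\begin{lemma}\label{lem:least}
With unit wagers and $n$ large enough, the least loss of an $\eps$-jointly private mechanism of scale $\alpha$ is $\max\{0,\ \alpha(1-1/n)/q-1\}$.
\end{lemma}

A jackpot leaves all but one bettor with nothing, and its payments have variance of order $n$. We would like payments to stay close to their expectations. Our main mechanism uses a jackpot only rarely, to correct a small bias.

\subsection{The ticket mechanism}

\begin{mydef}[Tickets and masks]
A \emph{ticket rule} of scale $\alpha$ is a family of random variables $Y(s)$, $s\in[0,1]$, with values in a bounded interval $[0,H]$ and means $\E Y(s)=y+\alpha s$, where $y+\alpha<1$. An \emph{$\eps$-mask} for the rule is an independent random variable $R\ge0$, with positive mean and an exponentially decaying tail, such that $mY(s)+R$ is $\eps$-private in $s$ for each $m\in\mathcal W$.
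\end{mydef}

The condition $y+\alpha<1$ leaves room for a bettor with a worthless ticket to lose no more than her wager. Algorithm~\ref{alg:round} settles the bets as if tickets were scores, except that the operator contributes $B$ and withdraws $R$. The tickets themselves need not be private.

\begin{algorithm}[h]
\caption{Ticket round (parameters: rule $Y$, mask $R$, subsidy $B\in[0,\E R]$)}\label{alg:round}
\begin{algorithmic}
\STATE Draw $R$ and $Y_j\sim Y(s_j)$ for $j=1,\dots,n$, all independently
\STATE Set $X=\big(\sum_jm_jY_j+R-B\big)/M$
\IF{$X\le1$}
\STATE Give each bettor $i$ the profit $T_i=m_i(Y_i-X)$
\ELSE
\STATE Cancel the bets, so that $T_i=0$ for all $i$
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:round}
If $R$ is an $\eps$-mask, the ticket round is $\eps$-jointly private, has loss at most $B$, and satisfies $T_i\ge-m_i$. As $M\to\infty$,
\[
\Big|\E T_i-\mu_i+m_i\frac{\E R-B}M\Big|\le m_ie^{-\Omega(M)},\qquad
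\E\big(T_i-m_i(Y_i-y-\alpha\bar s)\big)^2=O(1/M),
\]
with constants depending only on $H$, $y$, $\alpha$, and the distribution of $R$.
\end{lemma}
\begin{proof}
The vector $T_{-i}$ is a function of $m_iY_i+R$, which is $\eps$-private in $p_i$, and of $Y_{-i}$, which is independent of it and unaffected by $p_i$. The profits sum to $B-R$ or to $0$. Since $Y_i\ge0$ and bets stand only when $X\le1$, nobody loses more than her wager. The two estimates follow from Hoeffding's inequality and are proved in the appendix.
\end{proof}

The \emph{ticket mechanism} takes $B=\E R$. With probability $1-M^{-2}$ it runs a ticket round. Otherwise it runs a jackpot with stakes $m_i$, prize $M+B$, and weights
\[
w_i=m_i+\mu_i+(M^2-1)(\mu_i-\E T_i).
\]

\begin{theorem}\label{thm:ticket}
Let $R$ be an $\eps$-mask for a ticket rule of scale $\alpha$. For all wager vectors with $M$ large enough, the ticket mechanism is anonymous and $\eps$-jointly private, has scale $\alpha$, and has loss at most $\E R$. Moreover,
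$\E\big(\Pi_i-m_i(Y_i-y-\alpha\bar s)\big)^2=O(1/M)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:round}, $|w_i-m_i-\mu_i|\le m_ie^{-\Omega(M)}$. The weights are thus positive and sum to $M+o(1)<M+B$, so the jackpot is well defined. The expected profit is $(1-M^{-2})\E T_i+M^{-2}(w_i-m_i)=\mu_i$. Both branches are anonymous and have loss at most $B$. The jackpot contributes $M^{-2}\cdot O(M)$ to the mean squared error.

It remains to check that the jackpot is private. Change the report of bettor $i$. For $j\ne i$, the ratio $w_j/m_j$ is at least $1-\alpha-o(1)$ and moves by $O(1/M)$. The remainder is $r_i=B+m_i+\mu_i+o(1)$. Since $\mu_i\ge-\alpha m_i$ and $\mu_i$ moves by at most $\alpha m_i$, the remainder changes by a factor of at most
\[
1+\frac{\alpha m_i}{B+(1-\alpha)m_i}+o(1)\le1+\frac{\alpha}{B+1-\alpha}+o(1).
\]
Now $Y(s)+R$ is nonnegative and $\eps$-private, so comparing its means at $s=1$ and $s=0$ gives $1+\alpha/(B+y)\le e^\eps$. As $y<1-\alpha$, the factor above is below $e^\eps$ for large $M$, and Lemma~\ref{lem:jackpot} applies.
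\end{proof}

\subsubsection{Choosing the tickets}\label{sec:examples}

We give two rules for unit wagers, one suited to high stakes and one to low stakes.

The \emph{bonus rule} sets $Y(s)=H=\alpha/q$ with probability $qs$, and $Y(s)=0$ otherwise. Let $R=kH$ with probability $g_k\propto(1+e^\eps)^{-k}$ for $k=0,1,\dots$. Then $Y(s)+R$ equals $0$ with probability $(1-qs)g_0$ and equals $kH>0$ with probability $(1+qse^\eps)g_k$. Each varies with $s$ by a factor of at most $e^\eps$, so $R$ is an $\eps$-mask. We have
\begin{equation}\label{eq:bonus}
\E R=\frac{\alpha}{e^\eps-1},\qquad \Var\,Y(s)\le\frac{\alpha^2}q .
\end{equation}
For large $n$, this loss is within one wager of the minimum in Lemma~\ref{lem:least}.

The \emph{forfeit rule} takes any $y<1-\alpha$ for which $\eta=e^{-\eps y/\alpha}/(e^\eps-1)$ is below $1$. It sets $Y(s)=0$ with probability $\eta$, and $Y(s)=v_s=(y+\alpha s)/(1-\eta)$ otherwise. Let $R$ have density $g(z)\propto e^{-\theta|z-v_1|}$ on $z\ge0$, where $\theta=\eps/(v_1-v_0)$. The density of $Y(s)+R$ is $\eta g(z)+(1-\eta)g(z-v_s)$. Compare scores $s<t$. For $z<v_s$ the two densities agree, and for $z\ge v_t$ they are within a factor $e^\eps$ by the choice of $\theta$. In between, $g(z-v_t)=0$ and $g(z-v_s)=e^{-\theta v_s}g(z)\le(e^\eps-1)\eta g(z)$, which gives the same factor. So $R$ is an $\eps$-mask, and
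\begin{equation}\label{eq:forfeit}
\E R\le v_1+\frac1\theta\le\frac{1+\alpha/\eps}{1-\eta},\qquad \Var\,Y(s)\le\frac\eta{1-\eta}.
\end{equation}

Which other rules have masks? If $Y(s)+R$ is $\eps$-private, we can apply the function $e^{-\theta z}$ and cancel $\E e^{-\theta R}$. This shows that the following condition is necessary.

\begin{mydef}[Admissibility]
A ticket rule is \emph{$\eps$-admissible} if $\E e^{-\theta Y(s)}\le e^\eps\,\E e^{-\theta Y(t)}$ for all $s,t\in[0,1]$ and $\theta\ge0$.
\end{mydef}

After an arbitrarily small change to the rule, it is also sufficient. The proof, in the appendix, uses a Gamma distribution, whose density is locally close to an exponential function.

\begin{lemma}\label{lem:mask}
Let $Y$ be $\eps$-admissible and $0<\eta\le1/2$. Let $Y'(s)$ be $0$ with probability $\eta$ and $Y(s)/(1-\eta)$ otherwise. Then $Y'$ is a ticket rule with the same means, $\E|Y'(s)-Y(s)|\le2\eta$, and $Y'$ has an $\eps$-mask for $\mathcal W=(0,1]$ with mean $O(H/(\eta q)^2)$.
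\end{lemma}

\section{Limits of Privacy with Bounded Loss}\label{sec:lower}

\subsection{Limitations on payments}

The cancellation argument above relies on the operator's surplus being independent of the tickets. A general mechanism may correlate the surplus with the payments and may vary it with the reports. We now show that this freedom does not help. The result makes no assumption about incentives.

\begin{theorem}\label{thm:lower}
Consider an anonymous $(\eps,\delta)$-jointly private mechanism with loss at most $B$. Fix an outcome and a profile containing disjoint groups $I$ and $J$ of $N$ bettors each, where inputs are identical within each group and the groups differ only in private data. Let $G=-\sum_k\E\Pi_k$ be the operator's expected profit at this profile. Suppose that for some $\theta>0$ and $\gamma\in(0,1]$,
\[
\E e^{-\theta(1+\Pi_i)}\ge e^\eps\,\E e^{-\theta(1+\Pi_j)}+\gamma\qquad(i\in I,\ j\in J).
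\]
Then, with $\ln(1/0)=\infty$,
\[
B+G\ge\frac{\gamma}{4\theta}\left(\min\Big\{\frac{\gamma^2N}{48e^\eps},\ \ln\frac1\delta\Big\}-\ln\frac{64}{\gamma^3}\right).
\]
\end{theorem}

The idea is to move bettors from $I$ to $J$ one at a time while following an exponential moment of the operator's deficit. Multiplying $e^{\theta\sum_k\Pi_k}$ by $e^{-\theta\Pi_i}$ gives a quantity that the other bettors can see, so privacy controls it. Each move then forces the moment up by a constant factor, which cannot continue for long if the deficit is bounded.

\begin{proof}
Let $u_j=e^{-\theta(1+\Pi_j)}$ and $\Lambda=\exp(\theta(\sum_j\Pi_j-B))$. Both lie in $[0,1]$ at every profile. Write $u(S)$ for the average of $u_j$ over a set $S$. Put $\Delta=3e^\eps/N$ and $K=\lfloor\gamma/(4\Delta)\rfloor\le N/12$.

For $0\le k\le K$, let $\E_k$ refer to the profile in which $k$ members of $I$ have switched to the input of $J$, and let $I_k,J_k$ be the resulting groups. Define
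\[
\Gamma_k=u(I_k)-e^\eps u(J_k),\qquad \cE_k=\{\Gamma_k\ge\gamma/2-k\Delta\},\qquad A_k=\E_k\big[\Lambda\,u(I_k)\,\one_{\cE_k}\big].
\]
On $\cE_k$ we have $\Gamma_k\ge\gamma/4$, and hence
\begin{equation}\label{eq:gap}
e^\eps u(J_k)\le u(I_k)-\gamma/4\le(1-\gamma/4)\,u(I_k).
\end{equation}

Let $i$ be the bettor who switches between steps $k$ and $k+1$. Removing her from $I_k$ changes its average by at most $2/N$, and adding her to $J_k$ changes its average by at most $1/N$. The event
\[
\cE'=\{u(I_{k+1})-e^\eps u(J_k)\ge\gamma/2-k\Delta-2/N\}
\]
therefore satisfies $\cE_k\subseteq\cE'\subseteq\cE_{k+1}$. Both $\cE'$ and $\Lambda u_i$ depend only on $\Pi_{-i}$. It follows that
\begin{align*}
A_k=\E_k[\Lambda u_i\one_{\cE_k}]\le\E_k[\Lambda u_i\one_{\cE'}]
&\le e^\eps\,\E_{k+1}[\Lambda u_i\one_{\cE'}]+\delta\\
&\le e^\eps\,\E_{k+1}[\Lambda\,u(J_{k+1})\one_{\cE_{k+1}}]+\delta
\le(1-\gamma/4)A_{k+1}+\delta .
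\end{align*}
Here anonymity lets us exchange $u_i$ for the average over her current group, the middle inequality is joint privacy, and the last step is~\eqref{eq:gap}. Since $A_K\le1$ and $K\ge\gamma N/(12e^\eps)-1$, iterating gives
\begin{equation}\label{eq:Aupper}
A_0\le e^{-\gamma K/4}+\frac{4\delta}\gamma\le\frac8\gamma\max\big\{e^{-\gamma^2N/(48e^\eps)},\ \delta\big\}.
\end{equation}

For the other direction, $\E_0\Gamma_0\ge\gamma$ and $\Gamma_0\le1$ imply that $\cE_0$ has probability at least $\gamma/2$. On this event $u(I_0)\ge\gamma/2$. The variable $B-\sum_j\Pi_j$ is nonnegative with mean $B+G$, so it exceeds $4(B+G)/\gamma$ with probability at most $\gamma/4$. Thus
$A_0\ge(\gamma^2/8)\,e^{-4\theta(B+G)/\gamma}$.
Comparing with~\eqref{eq:Aupper} and taking logarithms completes the proof.
\end{proof}

Relabeling the bettors uniformly at random makes a mechanism anonymous. It preserves privacy, scale, loss, and the uniform bounds on payment distributions that we consider, so anonymity costs nothing below.

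We can now state the characterization. Take a sequence of unit-wager mechanisms of scale $\alpha$, one for each large $n$. We say that it \emph{implements} a ticket rule $Y$ \emph{to within $\eta$} if, uniformly over profiles, outcomes, and bettors, $\Pi_i$ can be coupled with $Y(s_i)-y-\alpha\bar s$ so that their expected absolute difference is at most $\eta+o(1)$.

\begin{theorem}\label{thm:char}
Let $Y$ be a ticket rule.
\begin{enumerate}
\item If $Y$ is $\eps$-admissible, then for every $\eta>0$ it is implemented to within $\eta$ by $\eps$-jointly private mechanisms whose loss is bounded independently of $n$.
\item Otherwise there are $\eta,c,C>0$ such that any $(\eps,\delta_n)$-jointly private mechanisms implementing $Y$ to within $\eta$ have loss at least $c\min\{n,\ln(1/\delta_n)\}-C$ for all large $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first part combines Lemma~\ref{lem:mask} with Theorem~\ref{thm:ticket}. For the second, choose $s,t,\theta$ with $\gamma_0=\E e^{-\theta Y(s)}-e^\eps\E e^{-\theta Y(t)}>0$. Give $N=\lfloor n/2\rfloor$ bettors the score $s$ and the rest the score $t$. The function $z\mapsto e^{-\theta(1+z)}$ is $\theta$-Lipschitz on $[-1,\infty)$, so the gap in Theorem~\ref{thm:lower} is at least $e^{-\theta}\gamma_0-\theta(1+e^\eps)(\eta+o(1))$. For small $\eta$ and large $n$ this exceeds $e^{-\theta}\gamma_0/2$. Apply that theorem with $G=0$.
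\end{proof}

In particular, approximate privacy with $\delta_n\to0$ does not enlarge the class of rules that allow bounded loss. It does slow the growth of the loss outside this class. Adding truncated Laplace noise \citep{GDGK20} to $\bar s$ gives nearly deterministic payments with loss $O(\ln(1/\delta))$ for fixed $\eps$ and large $n$, so the logarithm in the second part cannot be improved.

\subsection{Sensitivity of bounded-loss mechanisms}

\citet{CPV16} judge a mechanism by its scale and by the noise in its payments. Let $V(\alpha,\eps)$ be the infimum of $\limsup_n\sup\Var\,\Pi_i$ over sequences of $\eps$-jointly private unit-wager mechanisms of scale $\alpha$ with loss $o(n)$. The supremum is over profiles, outcomes, and bettors.

\begin{corollary}\label{cor:var}
If $\eps\le\alpha<1$, then $\alpha^2/(5\eps)\le V(\alpha,\eps)\le2\alpha^2/\eps$. If $qe^{\eps/\alpha}>1$, then
\[
\alpha e^{-1-\eps/\alpha}\le V(\alpha,\eps)\le\frac1{qe^{\eps/\alpha}-1}.
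\]
Hence $\ln V(\alpha,\eps)\sim-\eps/\alpha$ as $\alpha\to0$ with $\eps$ fixed. The upper bounds use only mechanisms with bounded loss.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:ticket}, using~\eqref{eq:bonus} with $q\ge\eps/2$ in the first case and~\eqref{eq:forfeit} with $y\uparrow1-\alpha$ in the second.

For the lower bounds, take a sequence with limiting variance $v$. Fix a small $\beta>0$, give $\lfloor\beta n\rfloor$ bettors the score $0$, and give the rest the score $1$. A bettor $i$ of the first kind has $\E e^{-\theta\Pi_i}\ge e^{\theta\alpha(1-\beta)}$ by Jensen's inequality. A bettor $j$ of the second kind has $0\le\E\Pi_j\le\beta$. As in the proof of Bennett's inequality, $e^{-\theta z}\le1-\theta z+(e^\theta-1-\theta)z^2$ for $z\ge-1$, and so
\[
\E e^{-\theta\Pi_j}\le1+(e^\theta-1-\theta)(v+\beta^2)+o(1).
\]
Because the loss is $o(n)$, Theorem~\ref{thm:lower} gives $\E e^{-\theta\Pi_i}\le e^\eps\E e^{-\theta\Pi_j}+o(1)$. Letting $n\to\infty$ and then $\beta\to0$ yields
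\[
v\ge\frac{e^{\theta\alpha-\eps}-1}{e^\theta-1-\theta}\qquad\text{for all }\theta>0.
\]
For the first bound take $\theta=2\eps/\alpha\le2$, where the denominator is at most $1.1\,\theta^2$. For the second take $\theta=1+\eps/\alpha$.
\end{proof}

\subsection{Keeping wagers private}\label{sec:wagers}

Now let $\mathcal W=[\ell,1]$ with $0<\ell<1$, and let neighbors differ in a bettor's wager as well as her report. For this setting \citet{CPV16} describe a mechanism of scale $\ell(1-e^{-\eps/n})$, and they conjecture that some sacrifice in sensitivity is necessary. In large pools, the answer depends on the operator's loss.

\begin{theorem}\label{thm:wagers}
Consider mechanisms of scale $\alpha$ that are $\eps$-jointly private in reports and wagers, with $n$ large.
\begin{enumerate}
\item If the loss is unrestricted, every $\alpha<1$ is achievable, with variance at most $2/(n\ell\eps)^2$.
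\item If $\alpha<\ell$, loss $2/(e^\eps-1)$ is achievable.
\item If $\alpha>\ell$, the loss must be $\Omega(n)$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Notice that the threshold does not depend on $\eps$.

\section{Self-Financed Private Wagering}\label{sec:zero}

We now ask for no loss at all, assuming unit wagers throughout. A natural first attempt is to recover the subsidy of the ticket mechanism by charging each bettor $B/n$. This violates individual rationality. Indeed, suppose all bettors believe and report the same $p\in(0,1)$. In a truthful, individually rational mechanism their total expected profit is nonnegative. If the mechanism is also self-financed, then
\begin{equation}\label{eq:unan}
\textstyle\sum_j\Pi_j=0\text{ with probability one at this profile, for both outcomes.}
\end{equation}

This has a consequence for a lone dissenter $i$. Her payout $1+\Pi_i$ is at most $1-\sum_{j\ne i}\Pi_j$, which is nonnegative and private in her report, with equality when she conforms. Dissent can therefore raise her expected payout by a factor of at most $e^\eps$. For small $\eps$, high stakes are impossible near unanimity. The question is whether this obstruction spreads to other profiles.

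\subsection{Limitations of billboards}

For billboard mechanisms it spreads everywhere. Even a subsidy cannot take them past the scale $q$ of \citet{CPV16} unless it grows linearly. The proof is in the appendix.

\begin{theorem}\label{thm:billboard}
Consider a billboard mechanism with an $\eps$-private message.
\begin{enumerate}
\item If it is truthful, individually rational, and self-financed, then for reports in $(0,1)$ each bettor's profit is $\eps$-private in her own report.
\item If it has scale $\alpha=q+g$ with $g>0$, then its loss is at least $(g/2)\lfloor gn/2\rfloor$.
\end{enumerate}
\end{theorem}

\subsection{Paying for privacy with disagreement}

For general mechanisms the obstruction is confined to a very small set of profiles. Define the \emph{disagreement} of a profile as $D=\sum_j(p_j-\bar p)^2$, where $\bar p$ is the average report. Reports drawn independently from any nondegenerate distribution have disagreement of order $n$. We need only order $\ln n$.

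\begin{theorem}\label{thm:zero}
Let $Y$ be a ticket rule of scale $\alpha$ with an $\eps_1$-mask, where $0<\eps_1<\eps$. For all large $n$ there is an anonymous, truthful, individually rational, $\eps$-jointly private, self-financed mechanism in which the operator's expected profit is $O(1)$ and, whenever $D\ge36(\ln n)/(\eps-\eps_1)$,
\[
\E\Pi_i=\alpha(s_i-\bar s)-O(1/n),\qquad \Var\,\Pi_i\le\sup_s\Var\,Y(s)+o(1).
\]
\end{theorem}

The lower bounds in Corollary~\ref{cor:var} use only profiles with linear disagreement, and their proof tolerates an expected operator profit of $o(n)$ and an error of $o(1)$ in the means. They apply here too, so the rules of Section~\ref{sec:examples} remain optimal in the same sense.

The mechanism mixes three modes. A ticket round with no subsidy is used when disagreement is large. A jackpot is used when it is small, and also corrects the means. By~\eqref{eq:unan}, the probability of the ticket round must fall all the way to zero at unanimity, which would ordinarily violate pure privacy. The third mode, a decoy, conceals this last step.

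\begin{proof}
Let $\kappa=(\eps-\eps_1)/3$ and let $R$ be the mask. Choose $0<a_0\le\min\{\alpha,1/4\}$ and then $F\ge\max\{\E R,8\}$ so that, with $d=F/a_0$,
\begin{equation}\label{eq:constants}
\max\Big\{1+4a_0,\ \ \frac{F+9}{F-7},\ \ 1+\frac2{(1-\alpha)d}\Big\}<e^\kappa .
\end{equation}
Adding a constant to $R$, we may assume $\E R=F$. None of these choices depends on $n$.

\medskip\noindent\emph{Expected profits.}
Let $D_i$ be the disagreement among the bettors other than $i$. Then
\[
D-D_i=\tfrac n{n-1}(p_i-\bar p)^2\in[0,1],\qquad \sum_i(D-D_i)=\tfrac n{n-1}D\le2D.
\]
In particular, changing one report moves $D$ by at most $1$, and the same holds for each $D_j$. Let $a(z)$ equal $a_0$ for $z\le d$, equal $\alpha$ for $z\ge2d$, and be linear in between. Our mechanism will have expected profits exactly
\[
\phi_i=a(D_i)(s_i-\bar s)-\frac{a_0\min\{D_i,d\}}n .
\]
Since $D_i$ does not involve $p_i$, this is an increasing affine function of $s_i$ whose slope does not depend on $\omega$. The mechanism is thus truthful. It is individually rational because
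$\E_{\omega\sim p_i}[s_i-\bar s]=\frac1n\sum_j(p_j-p_i)^2\ge D_i/n$.

The operator's expected profit $G=-\sum_i\phi_i$ satisfies
\begin{equation}\label{eq:G}
G=a_0\tfrac{n-2}{n-1}D\quad\text{if }D\le d,\qquad\qquad |G-F|\le7\quad\text{if }D\ge d-1.
\end{equation}
The first identity holds because every $a(D_i)$ equals $a_0$. In the second case every $D_i\ge d-2$, so the fees total between $F-2$ and $F$. The score terms sum to $\sum_i(a(D_i)-a(D))(s_i-\bar s)$. This vanishes if $D>2d+1$, and otherwise has absolute value at most $2D/d\le5$, as $a$ is $(1/d)$-Lipschitz. Thus $0\le G\le F+7$ at every profile.

\medskip\noindent\emph{The three modes.}
In the \emph{ticket mode}, round each score independently to the grid $\{0,1/n,\dots,1\}$, sending $s$ to $z$ with probability $\nu_s(z)=\max\{0,1-n|s-z|\}$. Then run a ticket round with $B=0$, and call the profits $T$. Rounding is unbiased, so it produces a ticket rule with the same $H$, $y$, $\alpha$, and mask, and adds at most $n^{-2}$ to the variance. By Lemma~\ref{lem:round}, $T$ is $\eps_1$-jointly private and self-financed, and
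\begin{equation}\label{eq:close}
|\E T_j-\phi_j|\le e^{-\Omega(n)}\quad\text{whenever }D>2d+1.
\end{equation}

The \emph{decoy mode} ignores the reports. It picks $c$ uniformly from the $n^3+1$ multiples of $n^{-3}$ in $[0,1]$, draws $n$ independent grid scores with probabilities proportional to $\nu_c(z)+3n^{-2}$, and runs the same ticket round on them. It then hands the operator's surplus to a uniformly random bettor. Its profits $Z$ are exchangeable and sum to zero, so $\E Z_j=0$.

The ticket and decoy modes are selected with probabilities
\[
b=\frac{1-2n^{-2}}{1+n^{10}e^{-\kappa D}}\cdot\one\{D\ge n^{-6}\}\qquad\text{and}\qquad\rho=n^{-4}.
\]
With the remaining probability $\lambda=1-b-\rho\ge n^{-2}$, we run a \emph{jackpot} with unit stakes, prize $n$, and weights
\[
w_j=1+\frac{\phi_j-b\,\E T_j}\lambda=1+\Big(1+\frac\rho\lambda\Big)\phi_j+e_j,\qquad\text{where }e_j=\frac{b(\phi_j-\E T_j)}\lambda .
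\]
The first expression shows that the overall expected profit is $\phi_j$.

We check that the jackpot is well defined. If $D\le2d+1$, then $b=O(n^{-10})$ and $\lambda\ge1/2$. Otherwise~\eqref{eq:close} applies. Either way $e_j=O(n^{-10})$, so $w_j=1+\phi_j+O(n^{-2})>0$. Also
$n-\sum_jw_j=(1+\rho/\lambda)G-\sum_je_j$.
If $D<n^{-6}$, this is nonnegative because every $e_j$ is zero. If $D\ge n^{-6}$, it is nonnegative because $G=\Omega(n^{-6})$ by~\eqref{eq:G}. All three modes are anonymous and self-financed, and none takes more than a bettor's wager.

\medskip\noindent\emph{Privacy of the jackpot.}
Fix $i$-neighbors $x,x'$. For $j\ne i$, the quantity $1+\phi_j$ is at least $(1-\alpha)/2$ and moves by at most $1/d+2/n$. The remainder is $r_i=1+G+\phi_i+O(1/n)$. If both profiles have $D\le d$, then $1+G+\phi_i$ is at least $1/2$ and moves by at most $2a_0$. Otherwise both have $D\ge d-1$, and it lies in $[F-7,F+9]$. By~\eqref{eq:constants} and Lemma~\ref{lem:jackpot}, the jackpot is $\kappa$-jointly private for large $n$.

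If the indicator were dropped from the definition of $b$, both $b$ and $\lambda$ would change by a factor of at most $e^\kappa$ between neighbors. The indicator alters $\lambda$ by a factor $1+o(1)$, so $\lambda(x)\le e^{2\kappa}\lambda(x')$. The jackpot's contribution to $\Pr[\Pi_{-i}\in S]$ therefore changes by a factor of at most $e^{3\kappa}\le e^\eps$.

\medskip\noindent\emph{Privacy of the other two modes.}
Write $t(x)=\Pr[T_{-i}(x)\in S]$ and $\zeta=\Pr[Z_{-i}\in S]$. It remains to show that
\begin{equation}\label{eq:goal}
b(x)t(x)+\rho\zeta\le e^\eps\big(b(x')t(x')+\rho\zeta\big).
\end{equation}
If $b(x')>0$, this follows from $b(x)\le e^\kappa b(x')$ and $t(x)\le e^{\eps_1}t(x')$.

Suppose instead that $b(x')=0$, so $D(x')<n^{-6}$. Every report in $x'$ is within $n^{-3}$ of the average. Hence every score is within $3n^{-3}$ of a single value $c$ available to the decoy, and $\nu_{s_j}(z)\le\nu_c(z)+3n^{-2}$ for all $j$ and $z$. The right side sums over $z$ to at most $1+6/n$. So each vector of grid scores is at most $e^6$ times as likely under $x'$ as under the decoy with this $c$. When the decoy hands its surplus to bettor $i$, the others see just the result of the ticket round. It picks this $c$ and this bettor with probability $1/(n(n^3+1))$, and so
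\[
t(x)\le e^{\eps_1}t(x')\le e^{\eps_1+6}\,n(n^3+1)\,\zeta .
\]
Since $D(x)\le2$, we have $b(x)=O(n^{-10})$. Thus $b(x)t(x)\le O(n^{-6})\,\zeta\le(e^\eps-1)\rho\zeta$, proving~\eqref{eq:goal}.

\medskip\noindent\emph{Payments under disagreement.}
If $D\ge12(\ln n)/\kappa$, then $\phi_i=\alpha(s_i-\bar s)-F/n$ and $b\ge1-3n^{-2}$. In the decoy and jackpot modes a payout lies in $[0,n]$ and has bounded mean, so these modes contribute $O(1/n)$ to the second moment. The variance bound now follows from Lemma~\ref{lem:round}.
\end{proof}

\section{Discussion}

We have shown that a private wagering mechanism does not need an operator with deep pockets. A constant subsidy preserves the expected payments of a weighted score wagering mechanism exactly, and the subsidy can be dropped if the stakes are allowed to shrink when bettors nearly agree. The cost is noise in individual payments, and Laplace transforms describe exactly which noise will do.

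Our guarantees are for large pools, and we have not tried to optimize how large. Corollary~\ref{cor:var} does not give the exact value of $V(\alpha,\eps)$. For rules that are not admissible, we know that the loss is at least linear but not its rate.

The self-financed mechanism leaves more room for improvement. It assumes equal wagers, we do not claim normality or sybilproofness for it, and its payments have high variance near unanimity. It would also be interesting to know whether disagreement of order $\ln n$ is needed, or whether a fixed number of dissenters can pay for everyone's privacy.

\appendix
\section*{APPENDIX}
\setcounter{section}{1}

\subsection{Omitted Proofs from Section~\ref{sec:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:least}]
Let $\alpha'=\alpha(1-1/n)$, so that $\mu_i=\alpha'(s_i-\bar s_{-i})$, where $\bar s_{-i}$ is the average of the other scores. Suppose the loss is at most $B$. Expected profits sum to zero, so $B\ge0$. The variable $B+1-\sum_{j\ne i}\Pi_j$ is nonnegative, is private in $p_i$, and has mean $B+1+\mu_i$. Setting the other scores to $1$ and comparing $s_i=1$ with $s_i=0$ gives $B+1\le e^\eps(B+1-\alpha')$, that is, $B\ge\alpha'/q-1$.

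Conversely, take the stated $B$ and run a jackpot with unit stakes and $w_i=1+\mu_i$. The remainder $r_i=B+1+\mu_i$ changes by a factor of at most $(B+1)/(B+1-\alpha')\le e^\eps$. Each other weight is at least $1-\alpha$ and moves by at most $1/n$. Lemma~\ref{lem:jackpot} applies for large $n$.
\end{proof}

\begin{proof}[Proof of the estimates in Lemma~\ref{lem:round}]
Let $\xi=1-y-\alpha>0$. If $X>1$, then $\sum_jm_j(Y_j-\E Y_j)+R>\xi M$. Since $\sum_jm_j^2\le M$, Hoeffding's inequality gives
\[
\Pr[X>1]\le e^{-\xi^2M/(2H^2)}+\Pr[R>\xi M/2]=e^{-\Omega(M)}.
\]
The fourth moment of $Y_i-X$ is bounded for $M\ge1$. By the Cauchy--Schwarz inequality, $\E[|Y_i-X|^k\one\{X>1\}]\le e^{-\Omega(M)}$ for $k=1,2$. We may therefore replace $T_i$ by $m_i(Y_i-X)$ in both estimates. They then follow from
\[
\E X=y+\alpha\bar s+\frac{\E R-B}M,\qquad \Var\,X\le\frac{H^2}M+\frac{\Var\,R}{M^2}.\qedhere
\]
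\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
The means are unchanged, $Y'\le2H$, and $\E|Y'(s)-Y(s)|=2\eta\,\E Y(s)\le2\eta$. Let $\sigma=\eta q$ and
$L_s(\theta)=\E e^{-\theta Y'(s)}=\eta+(1-\eta)\E e^{-\theta Y(s)/(1-\eta)}$.
Admissibility gives
\[
L_s(\theta)\le\eta+e^\eps(L_t(\theta)-\eta)=e^\eps(L_t(\theta)-\sigma).
\]
Let $k=\lceil2/\sigma\rceil$ and $c=\ln(1+\sigma/2)/(2H)$, and let $R$ have density $g(z)\propto z^ke^{-cz}$ on $z>0$. Its mean is $(k+1)/c=O(H/\sigma^2)$.

We use the fact that for all $v\ge0$,
\[
e^{-v}-1/k\le(1-v/k)_+^k\le e^{-v}.
\]
The upper bound is standard. For $v\le k$, the lower bound follows from $(1-v/k)^k\ge e^{-v}(1-v^2/k^2)^k\ge e^{-v}(1-v^2/k)$ and $v^2e^{-v}\le1$. For $v>k$, it follows from $e^{-k}\le1/k$.

Fix $m\in(0,1]$ and $z>0$, and put $\theta=km/z$. The density $f_s$ of $mY'(s)+R$ satisfies
\[
\frac{f_s(z)}{g(z)}=\E\Big[\big(1-\theta Y'(s)/k\big)_+^k\,e^{cmY'(s)}\Big],
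\]
and the last factor lies in $[1,1+\sigma/2]$. Therefore
\[
\frac{f_s(z)}{g(z)}\le(1+\sigma/2)L_s(\theta)\le e^\eps(1+\sigma/2)(L_t(\theta)-\sigma)\le e^\eps(L_t(\theta)-\sigma/2)\le e^\eps\frac{f_t(z)}{g(z)}.\qedhere
\]
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:wagers}]
Let $\bar s_{-i}$ be the weighted average of the other scores. Then $\bar s-\bar s_{-i}=(m_i/M)(s_i-\bar s_{-i})$ lies in the interval $\frac1{n\ell}[-\bar s_{-i},1-\bar s_{-i}]$. So changing $(p_i,m_i)$ moves $\bar s$ by at most $1/(n\ell)$.

For the first part, add Laplace noise of scale $h=1/(n\ell\eps)$ to $\bar s$, which is $\eps$-private \citep{DMNS06}. Replace any value above $1$ by $1+h$ and any value below $0$ by $-h$, and call the result $X$. Exponential tails are memoryless, so each tail has been replaced by its conditional mean. Hence $\E X=\bar s$ and $\Var\,X\le2h^2$. Pay $\Pi_i=\alpha m_i(s_i-X)$. This is a billboard mechanism, and $\Pi_i\ge-m_i$ once $\alpha(1+h)\le1$.

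For the second part, run a jackpot in which every stake is $\ell$, with $B=2/(e^\eps-1)$ and $w_i=\ell+\mu_i$. Each $w_j$ is at least $\ell-\alpha>0$ and moves by at most $1/(n\ell)$ when another bettor's input changes. The remainder $r_i=B+\ell+\mu_i$ lies in $[B,B+2]$. Apply Lemma~\ref{lem:jackpot}.

For the third part, choose $\beta\in(0,1/2)$ with $\alpha''=\alpha(1-\beta/\ell)>\ell$. Give $\lfloor\beta n\rfloor$ bettors the score $0$ and wager $1$, and give the rest the score $1$ and wager $\ell$. Then $\bar s\ge1-\beta/\ell$. A bettor $i$ of the first kind has $\E e^{-\theta\Pi_i}\ge e^{\theta\alpha''}$ by Jensen's inequality. A bettor $j$ of the second kind cannot lose more than $\ell$, so $\E e^{-\theta\Pi_j}\le e^{\theta\ell}$. Any fixed $\theta>\eps/(\alpha''-\ell)$ gives a constant gap in Theorem~\ref{thm:lower}, with $G=0$ and $\delta=0$.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:zero}}

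\begin{proof}[Proof of Theorem~\ref{thm:billboard}]
Fix the outcome and a finite set $\mathcal P$ of reports, and suppose the loss is at most $B$. Let $U_i(X,p)$ be the essential supremum of bettor $i$'s profit given the message $X$ and her report $p$, and let $U_i(X)=\max_{p\in\mathcal P}U_i(X,p)$. Profits are independent given $X$, so at each profile $\sum_iU_i(X,p_i)\le B$ almost surely. By pure privacy, the distribution of $X$ has the same null sets at every profile. As $\mathcal P^n$ is finite, at every profile in $\mathcal P^n$ we have, almost surely,
\[
\sum_iU_i(X)\le B\qquad\text{and}\qquad-1\le\Pi_i\le U_i(X).
\]

For the first part, take $B=0$ and $\mathcal P\subset(0,1)$. When everyone reports $p\in\mathcal P$, \eqref{eq:unan} forces $\Pi_i=U_i(X)$ almost surely. Thus, for almost every message, bettor $i$'s profit is $U_i(X)$ whichever report in $\mathcal P$ she makes. On $\mathcal P^n$ her profit is a function of $X$ alone, and so is $\eps$-private. Any two neighboring profiles with reports in $(0,1)$ lie in $\mathcal P^n$ for some such $\mathcal P$.

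For the second part, take $\mathcal P=\{0,1\}$ and a profile in which $k=\lfloor gn/2\rfloor$ bettors score $0$ and the rest score $1$. A bettor $i$ with score $0$ has $1+\E\Pi_i=1-\alpha+\alpha k/n$. Had she scored $1$, her expected profit would have been nonnegative. Applying privacy to the nonnegative function $1+U_i(X)$ gives $1+\E U_i(X)\ge e^{-\eps}$. Since expected profits sum to zero,
\[
B\ge\sum_i\E[U_i(X)-\Pi_i]\ge k\,(e^{-\eps}-1+\alpha-\alpha k/n)\ge k(g-k/n)\ge kg/2.\qedhere
\]
\end{proof}

\end{document}
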